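\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{prop}{Proposition}

\begin{document}
\title[PoLeCe from a Single Rectangle]{Policy Learning with Confidence from a Single Rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the regret bounds and the reporting guarantee that Chernozhukov, Lee, Rosen, and Sun obtain for policy rules penalized by standard errors. The proof rests on one chain of inequalities, valid for every penalty whenever the studentized errors fall in a nonrandom rectangle. Each regret bound then needs the Gaussian approximation once rather than twice, and so holds with slightly higher probability than originally stated. For budget allocation, a rescaling argument replaces the coupling and anti-concentration steps of the original analysis.
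\end{abstract}

\maketitle

\noindent\texttt{Keywords:} bootstrap, lower confidence bounds, policy learning, regret
\smallskip

\noindent\texttt{JEL classification codes:} C14, C15, C44.

\section{Introduction}

Suppose that a decision maker must commit to one policy and announce how much welfare it will deliver. For every policy on her menu she has a welfare estimate and a standard error. Chernozhukov, Lee, Rosen, and Sun (2026), henceforth CLRS, study risk-aware (RW) rules, which score a policy by its estimate less $k$ standard errors. Their PoLeCe rule sets $k$ to a bootstrap critical value and announces the top score. Their main theorem, Proposition~3, makes two high-probability statements. The chosen policy delivers at least the announced welfare, and the announcement misses the best attainable welfare by at most a multiple of the standard error of an optimal policy. Their Proposition~1 bounds regret for an arbitrary penalty. How much argument do these guarantees require?

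The proof in the appendix of CLRS compares sampling, Gaussian, and bootstrap quantiles, and then derives the two regret bounds separately. The simplest earlier proof that I know is the one in their Online Appendix~H.1, written for infinite menus. It dispenses with the sampling quantiles. It still makes two regret calculations, and in each it approximates the largest overestimate and the largest underestimate separately.

The proof given here uses one event and one calculation. The event is that no policy is badly overestimated and no optimal policy is badly underestimated. This says that the vector of studentized errors lies in a rectangle, and rectangles are exactly the sets on which CLRS assume Gaussian approximation. On this event, a single chain of inequalities places the top score between the optimal welfare and the delivered welfare, up to explicit margins, for all penalties at once. The RW and PoLeCe bounds are this chain at two heights of the rectangle. Table~\ref{tab:compare} records the difference.

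\begin{table}[ht]
\caption{Comparison of the Proofs}\label{tab:compare}
\small
\begin{tabular}{lccc}
\toprule
 & CLRS, appendix & CLRS, H.1 & This paper\\
\midrule
Families of quantiles & 3 & 2 & 2\\
Regret calculations & 2 & 2 & 1\\
Uses of Gaussian approximation per bound & 2 & 2 & 1\\
RW failure probability beyond $2\beta$ & $2r_n$ & $2r_n$ & $r_n$\\
PoLeCe failure probability beyond $\alpha+\beta$ & $3r_n+\delta_n$ & $3r_n+\delta_n$ & $2r_n+\delta_n$\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{\textwidth}
\emph{Note:} The last three rows concern the regret bounds, in the notation of Section~\ref{sec:formal}. Online Appendix~H.1 assumes less than approximation over rectangles. Under its assumptions, the present argument gives its constants (Section~\ref{sec:class}).
\end{minipage}
\end{table}

For finite menus the original argument is already elementary, so the gain is an economy of steps and not a new technique. The saving is larger for the division of a budget among programs, which is the problem in the empirical application of CLRS. There they verify the approximation conditions using Strassen's coupling theorem, Gaussian concentration, and Ball's bound on Gaussian surface area. I instead treat studentization as a dilation of a convex set and apply Pinsker's inequality.

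The ingredients come from three strands of literature. The first is pessimistic learning. It is well known that the maximizer of a lower confidence bound has regret no larger than the slack of that bound at an optimal policy; see Maurer and Pontil (2009), Jin, Yang, and Wang (2021), Li, Ma, and Srebro (2022, Section~3), and Jin, Ren, Yang, and Wang (2022, Proposition~3.1). The chain below is this principle with a margin for small penalties, and its two halves appear in the proof of Proposition~1 of CLRS. The second strand is bootstrap theory. Bracketing an estimated critical value by nonrandom quantiles is standard; see Romano and Shaikh (2012) and, recently, Chernozhukov and Koike (2026, Section~4.2). Comparing Gaussian laws through Pinsker's inequality in order to justify the bootstrap is an idea I take from Spokoiny and Zhilova (2015). The third strand derives guarantees for decisions from confidence sets (Manski, 2021; Andrews and Chen, 2026), here the bands of Chernozhukov, Lee, and Rosen (2013).

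Section~\ref{sec:choice} sets up the problem and explains the idea with exactly Gaussian estimates. Section~\ref{sec:formal} states the guarantees, Section~\ref{sec:allocation} treats budget allocation, and Section~\ref{sec:conclusion} concludes. The appendix contains the proofs.

\section{Penalized Policy Choice}\label{sec:choice}

\subsection{Setting}
Let $\Pi$ be a nonrandom menu of $p$ policies, which may vary with the sample size $n$. Policy $\pi$ has welfare $V(\pi)$, estimate $\widehat V(\pi)$, and standard error $\widehat s(\pi)>0$. The studentized error $\widehat Z_\pi$ is defined by\footnote{The proof of the guarantees never divides by $\widehat s$. It therefore also covers a control policy with known welfare, whose standard error and errors are set to zero.}
\[
\widehat V(\pi)=V(\pi)+\widehat s(\pi)\widehat Z_\pi .
\]
Put $V_{\max}=\max_\Pi V$, $\Pi_0=\argmax_\Pi V$, and
\[
\underline s=\min_{\pi\in\Pi_0}\widehat s(\pi),\qquad
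\bar s=\max_{\pi\in\Pi}\widehat s(\pi).
\]
These two random variables are $\underline\sigma_{\Pi_0}/\sqrt n$ and $\bar\sigma_\Pi/\sqrt n$ in the notation of CLRS.

\subsection{Rules and Scores}
Given a penalty $k$, the score of $\pi$ is
\begin{equation}\label{eq:score}
\widehat V(\pi)-k\,\widehat s(\pi)=V(\pi)+(\widehat Z_\pi-k)\,\widehat s(\pi).
\end{equation}
Write $L(k)$ for the top score. The RW rule $\widehat\pi(k)$ is any measurable choice of a policy that attains it, and its regret is $V_{\max}-V(\widehat\pi(k))$.

\subsection{The Idea with Gaussian Estimates}
By \eqref{eq:score}, a ceiling on all the errors limits how far $L(k)$ can exceed the welfare of the chosen policy. A floor on the errors of the optimal policies limits how far $L(k)$ can fall below $V_{\max}$. If $\widehat Z$ is Gaussian with known law, we can place the ceiling so that it is crossed with probability $\alpha$ and the floor so that it is crossed with probability $\beta$. They enclose a rectangle of probability at least $1-\alpha-\beta$, and PoLeCe is the rule whose penalty equals the ceiling. When $p=1$, the two guarantees hold together exactly on this rectangle, so $1-\alpha-\beta$ cannot be improved.

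In general the ceiling need not equal the penalty. Leaving its height free lets the same argument handle arbitrary penalties and bootstrap penalties.

\section{Formal Guarantees}\label{sec:formal}

Let $Z=(Z_\pi)_{\pi\in\Pi}$ be a Gaussian vector with standard normal marginals and arbitrary correlations. Rectangles are axis-aligned and may be unbounded. The first condition of CLRS is
\begin{equation}\tag{G}
\bigl|\Pr(\widehat Z\in A)-\Pr(Z\in A)\bigr|\le r_n
\quad\text{for every rectangle }A\subseteq\mathbb R^p.
\end{equation}
The $u$-quantile of a distribution function $F$ is the least $x$ with $F(x)\ge u$. For nonempty $K\subseteq\Pi$, let $q_{u,K}$ be the $u$-quantile of $\max_{\pi\in K}Z_\pi$. Fix $\alpha,\beta\in(0,1/2)$.

\subsection{Regret Bounds}

\begin{prop}[Regret for an Arbitrary Penalty]\label{prop:rw}
Assume \textup{(G)}, and let $\widehat k$ be any measurable, possibly data-dependent penalty. With probability at least $1-2\beta-r_n$,
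\begin{equation}\label{eq:rw}
V_{\max}-V(\widehat\pi(\widehat k))
\le \underline s\,\bigl(q_{1-\beta,\Pi_0}+\widehat k\bigr)
+\bar s\,\bigl(q_{1-\beta,\Pi}-\widehat k\bigr)_+ .
\end{equation}
\end{prop}

Proposition~1 of CLRS gives \eqref{eq:rw} with probability $1-2\beta-2r_n$. Its two rate statements follow by the same arithmetic as there. Put $q=q_{1-\beta,\Pi}$, so that $0\le q_{1-\beta,\Pi_0}\le q$. If $0\le\widehat k\le Cq$, the right side of \eqref{eq:rw} is at most $(C+2)\bar s q$. If also $\widehat k\ge q$, it is at most $(C+1)\underline s q$.

The size of the quantiles can be bounded without Gaussian concentration. The usual union bound $\Pr(\max_K Z_\pi>t)\le |K|e^{-t^2/2}$, for $t\ge0$, gives
\[
q_{1-\beta,K}\le\sqrt{2\log(|K|/\beta)}\le\sqrt{2\log|K|}+\sqrt{2\log(1/\beta)} .
\]
The last expression is the bound used by CLRS.

\subsection{Reporting Guarantees}
Let $\widehat Z^*$ be the bootstrap vector and let ${\Pr}^*$ denote probability given the data. The second condition of CLRS is that, on an event of probability at least $1-\delta_n$,
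\begin{equation}\tag{B}
\bigl|{\Pr}^*(\widehat Z^*\in A)-\Pr(Z\in A)\bigr|\le r_n
\quad\text{for every rectangle }A\subseteq\mathbb R^p.
\end{equation}
Let $\widehat q$ be the $(1-\alpha)$-quantile of $\max_\Pi\widehat Z^*_\pi$ under ${\Pr}^*$. PoLeCe chooses $\widehat\pi(\widehat q)$ and announces $L(\widehat q)$, which CLRS denote by $LV_{1-\alpha,\Pi}$.

\begin{prop}[Reporting and Regret for PoLeCe]\label{prop:polece}
Assume \textup{(G)}, \textup{(B)}, and $r_n<\alpha$.
\begin{enumerate}
\item[(i)] With probability at least $1-\alpha-2r_n-\delta_n$,
\[
V(\pi)\ge\widehat V(\pi)-\widehat q\,\widehat s(\pi)\quad\text{for all }\pi\in\Pi,
\]
and hence $V_{\max}\ge V(\widehat\pi(\widehat q))\ge L(\widehat q)$.
\item[(ii)] With probability at least $1-\alpha-\beta-2r_n-\delta_n$,
\[
V_{\max}-V(\widehat\pi(\widehat q))\le V_{\max}-L(\widehat q)
\le\underline s\,\bigl(q_{1-\beta,\Pi_0}+q_{1-\alpha+r_n,\Pi}\bigr).
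\]
\end{enumerate}
\end{prop}

Part~(i) is Proposition~2 of CLRS together with the first half of their Proposition~3. Part~(ii) is the second half, with $2r_n$ in place of their $3r_n$. The dependence among $\widehat Z$, $\widehat s$, and $\widehat q$ is unrestricted.

\subsection{Infinite Policy Classes}\label{sec:class}
For infinite $\Pi$, assume as CLRS do that the suprema are finite and measurable, and that the extrema defining $\Pi_0$, $\underline s$, and the rules are attained. Their Online Appendix~H.1 replaces (G) by
\begin{equation}\label{eq:Gsup}
\sup_{x\in\mathbb R}\Bigl|\Pr\Bigl(\sup_{\pi\in K}h\widehat Z_\pi\le x\Bigr)
-\Pr\Bigl(\sup_{\pi\in K}hZ_\pi\le x\Bigr)\Bigr|\le r_n,
\qquad K\in\{\Pi,\Pi_0\},\ h=\pm1.
\end{equation}
It replaces (B) by the requirement that, with probability at least $1-\delta_n$,
\begin{equation}\label{eq:Bsup}
\sup_{x\in\mathbb R}\Bigl|{\Pr}^*\Bigl(\sup_{\pi\in\Pi}\widehat Z^*_\pi\le x\Bigr)
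-\Pr\Bigl(\sup_{\pi\in\Pi}Z_\pi\le x\Bigr)\Bigr|\le r_n .
\end{equation}
Condition \eqref{eq:Gsup} controls the ceiling and the floor only one at a time. The lower bound in \eqref{eq:mass} below therefore becomes $u-\beta-2r_n$, and nothing else in the proof changes. Thus Proposition~\ref{prop:polece}(i) holds as stated, while Propositions~\ref{prop:rw} and~\ref{prop:polece}(ii) each lose a further $r_n$ in probability. This is the infinite-menu result of CLRS, without their assumption that the Gaussian suprema have continuous distributions.

\section{Application to Budget Allocation}\label{sec:allocation}

Let $\Pi$ be a nonempty compact subset of the probability simplex in $\mathbb R^J$. Take
\[
V(\pi)=\pi'R,\qquad \widehat V(\pi)=\pi'\widehat R,\qquad
\widehat s(\pi)=\|\widehat\Omega^{1/2}\pi\|/\sqrt n ,
\]
where $\widehat\Omega$ is a positive definite estimate of a positive definite matrix $\Omega$. With $N$ and $N^*$ standard normal in $\mathbb R^J$ and independent of the data, the Gaussian and bootstrap processes are
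\[
Z_\pi=\frac{\pi'\Omega^{1/2}N}{\|\Omega^{1/2}\pi\|},\qquad
\widehat Z^*_\pi=\frac{\pi'\widehat\Omega^{1/2}N^*}{\|\widehat\Omega^{1/2}\pi\|}.
\]
Define $U=\sqrt n\,\Omega^{-1/2}(\widehat R-R)$, $S=\Omega^{-1/2}\widehat\Omega\,\Omega^{-1/2}$, and
\[
\rho_n=\sup_{D\text{ closed convex}}\bigl|\Pr(U\in D)-\Pr(N\in D)\bigr| .
\]

\begin{prop}[Approximation over All Allocations]\label{prop:alloc}
Suppose that $\Pr(\|S-I\|_{\rm op}>\zeta_n)\le\gamma_n$ for some $\zeta_n\in[0,1/2]$. Then \eqref{eq:Gsup} and \eqref{eq:Bsup} hold with
\[
r_n=\rho_n+\gamma_n+\zeta_n\sqrt{2J},\qquad \delta_n=\gamma_n .
\]
\end{prop}

Suppose that $J$ and $\Omega$ are fixed, that $\sqrt n(\widehat R-R)$ converges in distribution to $N(0,\Omega)$, and that $\widehat\Omega$ is consistent. Consistency allows $\zeta_n,\gamma_n\to0$. Weak convergence to an absolutely continuous law on $\mathbb R^J$ is uniform over measurable convex sets (Ranga Rao, 1962), so $\rho_n\to0$. The guarantees of Section~\ref{sec:class} then hold with $r_n,\delta_n\to0$, which is the corollary in Online Appendix~H.2 of CLRS.

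For growing $J$, CLRS assume a coupling with $\Pr(\|U-N\|>\eta_n)\le\gamma_n$. Ball's theorem is needed only to translate that assumption into a bound on $\rho_n$. It says that a convex set in $\mathbb R^J$ has Gaussian surface area at most $4J^{1/4}$ (Ball, 1993). Integrating over the inner and outer parallel sets of $D$, which are convex, gives $\rho_n\le\gamma_n+4J^{1/4}\eta_n$. Proposition~\ref{prop:alloc} thus relaxes their general requirement $\zeta_nJ^{3/4}\to0$ to $\zeta_nJ^{1/2}\to0$. They obtain the latter rate for the full simplex with diagonal $\Omega$.

\section{Conclusion}\label{sec:conclusion}

The regret bound for risk-aware rules and the guarantees for PoLeCe are instances of one statement about a rectangle. The bootstrap enters only by locating the penalty relative to the rectangle's ceiling. The argument does need the rectangle to be nonrandom. It therefore does not by itself cover the screening rule in Online Appendix~I of CLRS, whose policy-specific shifts depend on the data. Whether that extension has a comparably short proof is left open.

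\appendix
\section{Proofs}

\subsection*{Proof of Propositions~\ref{prop:rw} and~\ref{prop:polece}}
Write $q_u=q_{u,\Pi}$ and $b=q_{1-\beta,\Pi_0}$. For $u\in(0,1)$, consider the nonrandom rectangle
\[
A_u=\{z:\ z_\pi\le q_u\text{ for all }\pi\in\Pi,\ \ z_\pi\ge-b\text{ for all }\pi\in\Pi_0\}.
\]
Since $-Z$ has the law of $Z$, a union bound gives $\Pr(Z\in A_u)\ge u-\beta$. By (G),
\begin{equation}\label{eq:mass}
\Pr(\widehat Z\in A_u)\ge u-\beta-r_n .
\end{equation}
The score \eqref{eq:score} is at most $L(k)$ at an optimal policy with standard error $\underline s$, and it equals $L(k)$ at $\widehat\pi(k)$. Hence, when $\widehat Z\in A_u$,
\begin{equation}\label{eq:chain}
V_{\max}-(b+k)\,\underline s\;\le\;L(k)\;\le\;V(\widehat\pi(k))+(q_u-k)_+\,\bar s
\qquad\text{for all }k\in\mathbb R.
\end{equation}
Taking $u=1-\beta$ and $k=\widehat k$ proves Proposition~\ref{prop:rw}.

Now take $u=1-\alpha-r_n$. On the event in (B), the distribution function $F$ of $\max_\Pi Z_\pi$ and its bootstrap counterpart $F^*$ differ everywhere by at most $r_n$. So $F(\widehat q)\ge u$ and $F^*(q_{1-\alpha+r_n})\ge1-\alpha$, that is,
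\[
q_u\le\widehat q\le q_{1-\alpha+r_n}.
\]
The last term of \eqref{eq:chain} therefore vanishes at $k=\widehat q$, which gives Proposition~\ref{prop:polece}(ii) with probability at least $u-\beta-r_n-\delta_n$. By \eqref{eq:score}, part~(i) needs only $\max_\Pi\widehat Z_\pi\le q_u\le\widehat q$, and by (G) and (B) this has probability at least $u-r_n-\delta_n$. \qed

\subsection*{Proof of Proposition~\ref{prop:alloc}}
Write $\zeta=\zeta_n$ and $m=(1+\zeta)/(1-\zeta)$. Pinsker's inequality states that $|P(D)-Q(D)|^2\le\mathrm{KL}(P\|Q)/2$ for all probability measures $P,Q$ and measurable sets $D$ (Tsybakov, 2009, Lemma~2.5). Let $W$ be a centered Gaussian vector whose covariance has eigenvalues $\mu_1,\dots,\mu_J\in[1/m,m]$. Since $-\log\mu\le1/\mu-1$,
\begin{equation}\label{eq:pinsker}
\begin{aligned}
\bigl|\Pr(W\in D)-\Pr(N\in D)\bigr|^2
&\le\frac14\sum_{j=1}^J(\mu_j-1-\log\mu_j)\\
&\le\frac J4\Bigl(m+\frac1m-2\Bigr)=\frac{J\zeta^2}{1-\zeta^2}\le2J\zeta^2 .
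\end{aligned}
\end{equation}

Put $g_\pi=\Omega^{1/2}\pi/\|\Omega^{1/2}\pi\|$, $w_\pi=(g_\pi'Sg_\pi)^{1/2}$, and $U^*=\Omega^{-1/2}\widehat\Omega^{1/2}N^*$. Then $U^*\sim N(0,S)$ given the data, and
\[
Z_\pi=g_\pi'N,\qquad \widehat Z_\pi=g_\pi'U/w_\pi,\qquad \widehat Z_\pi^*=g_\pi'U^*/w_\pi .
\]
Fix $K$, $h$, and $x$, and let $D=\{y:hg_\pi'y\le x\text{ for all }\pi\in K\}$. This set is closed and convex, and $\Pr(N\in D)=\Pr(\sup_KhZ_\pi\le x)$. Let $(c_1,c_2)=(\sqrt{1-\zeta},\sqrt{1+\zeta})$ if $x\ge0$, and reverse the order if $x<0$. On the event $E=\{\|S-I\|_{\rm op}\le\zeta\}$ we have $c_1x\le w_\pi x\le c_2x$ for every $\pi$. Hence, for all $y\in\mathbb R^J$,
\begin{equation}\label{eq:dilate}
y/c_1\in D\quad\Longrightarrow\quad
\sup_{\pi\in K}\frac{hg_\pi'y}{w_\pi}\le x
\quad\Longrightarrow\quad y/c_2\in D .
\end{equation}

Take $y=U$ in \eqref{eq:dilate}. As $c_1D$ and $c_2D$ are closed and convex, and $\Pr(E^c)\le\gamma_n$,
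\[
\Pr(N/c_1\in D)-\rho_n-\gamma_n
\le\Pr\Bigl(\sup_{\pi\in K}h\widehat Z_\pi\le x\Bigr)
\le\Pr(N/c_2\in D)+\rho_n+\gamma_n .
\]
Applying \eqref{eq:pinsker} to $W=N/c_i$, $i=1,2$, gives \eqref{eq:Gsup}. Finally, take $y=U^*$ in \eqref{eq:dilate}. On $E$, the conditional covariance $S/c_i^2$ of $U^*/c_i$ has its eigenvalues in $[1/m,m]$. Applying \eqref{eq:pinsker} conditionally to $W=U^*/c_i$ gives \eqref{eq:Bsup} on $E$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Andrews, I., and J. Chen (2026): ``Certified Decisions,'' arXiv:2502.17830, version of October 2026.

Ball, K. (1993): ``The Reverse Isoperimetric Problem for Gaussian Measure,'' \emph{Discrete and Computational Geometry}, 10, 411--420.

Chernozhukov, V., and Y. Koike (2026): ``Intrinsic Geometry for Gaussian Anti-Concentration, Bootstrap and Approximations,'' arXiv:2612.24214.

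Chernozhukov, V., S. Lee, and A. M. Rosen (2013): ``Intersection Bounds: Estimation and Inference,'' \emph{Econometrica}, 81, 667--737.

Chernozhukov, V., S. Lee, A. M. Rosen, and L. Sun (2026): ``Policy Learning with Confidence,'' arXiv:2502.10653, version of October 2026, first posted February 2025.

Jin, Y., Z. Ren, Z. Yang, and Z. Wang (2022): ``Policy Learning `Without' Overlap: Pessimism and Generalized Empirical Bernstein's Inequality,'' arXiv:2212.09900.

Jin, Y., Z. Yang, and Z. Wang (2021): ``Is Pessimism Provably Efficient for Offline RL?'' arXiv:2012.15085.

Li, G., C. Ma, and N. Srebro (2022): ``Pessimism for Offline Linear Contextual Bandits Using $\ell_p$ Confidence Sets,'' arXiv:2205.10671.

Manski, C. F. (2021): ``Econometrics for Decision Making: Building Foundations Sketched by Haavelmo and Wald,'' \emph{Econometrica}, 89, 2827--2853.

Maurer, A., and M. Pontil (2009): ``Empirical Bernstein Bounds and Sample Variance Penalization,'' in \emph{Proceedings of the 22nd Conference on Learning Theory}.

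Ranga Rao, R. (1962): ``Relations between Weak and Uniform Convergence of Measures with Applications,'' \emph{Annals of Mathematical Statistics}, 33, 659--680.

Romano, J. P., and A. M. Shaikh (2012): ``On the Uniform Asymptotic Validity of Subsampling and the Bootstrap,'' \emph{Annals of Statistics}, 40, 2798--2822.

Spokoiny, V., and M. Zhilova (2015): ``Bootstrap Confidence Sets under Model Misspecification,'' \emph{Annals of Statistics}, 43, 2653--2675.

Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation}. New York: Springer.

\endgroup
\end{document}
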